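# The radius of the spherical constraint: duality gap and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** An unconstrained Boolean quadratic problem amounts to maximizing a linear function over the $n\times n$ correlation matrices of Frobenius norm $n$, and dualizing this spherical constraint leaves no duality gap. We study the same problem on a sphere of radius $r\in\,]\sqrt n,n]$. Set $\rho_n=n/\sqrt{k}$, where $k$ is the largest integer with $k(k+1)/2\le n$. For $n\ge6$, the duality gap vanishes for all objectives if and only if $r\le\rho_n$ or $r=n$. The optimal value can be approximated to any accuracy in polynomial time when $r\le\rho_n$, and this is NP-hard along every efficiently computable sequence of radii $r_n>\rho_n$. When $\rho_n\ll r\ll n$ and the eigenvalues of the objective lie in an interval of length one, the largest duality gap is $(1+o(1))\,r^2/(2n)$. In this range, semidefinite least-squares gives an upper bound with the same worst-case error, and no polynomial-time upper bound has a better constant unless P = NP.

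**Keywords** SDP relaxation · Spherical constraint · Lagrangian duality · Hidden convexity · Computational complexity

## 1 Introduction, motivations

The rank-one correlation matrices of order $n$ are exactly those of Frobenius norm $n$. Malick [16] used this fact to write Boolean quadratic problems with a single non-convex "spherical" constraint, and proved that its dualization has no gap. Positive multipliers lead to semidefinite least-squares (SDLS) problems, which have since become a practical bounding tool [14,21].

This paper asks what depends on the radius. The no-gap argument of Ref. [16] requires all correlation matrices to lie on one side of the sphere, so it fails as soon as the sphere shrinks. The reason for NP-hardness disappears as well, since the feasible set is no longer the set of cuts. For which radii is there no duality gap, and for which radii is the problem hard?

Both answers involve one explicit radius $\rho_n\sim2^{-1/4}n^{3/4}$. For $n\ge6$, the radii with no gap for any objective are $r\le\rho_n$ and the isolated value $r=n$ (Sect. 2). The problem is tractable up to $\rho_n$, and NP-hard along any efficiently computable sequence of larger radii, however close to $\rho_n$ (Sect. 3). For $\rho_n\ll r\ll n$, we find the asymptotic size of the worst duality gap, and show that SDLS bounds are asymptotically optimal among polynomial-time bounds unless P = NP (Sect. 4). Throughout, we consider problems without side constraints.

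The closest earlier work that we know of constrains the rank instead of the norm. Our tractability result follows easily from the rank bound for extreme points [2,11,20]; the contribution lies in the converse statements. Completing a correlation matrix with a fixed rank $p\ge2$ is NP-hard [8]. For positive semidefinite objectives, Briët, de Oliveira Filho and Vallentin [6] approximate the rank-$p$ problem within a factor $1-1/(2p)+O(p^{-2})$, which is optimal for fixed $p$ under the unique games conjecture. With $p\approx n^2/r^2$, their rounding also yields the leading term of our upper estimate (Corollary 1). Hardness does not transfer in the same way, because every sphere of radius $r\in\,]\sqrt n,n[$ contains correlation matrices of full rank. Our hardness results use no conjecture beyond P ≠ NP.

### 1.1 Spherical problems and their duals

Let $\mathcal S_n$ be the space of symmetric matrices of order $n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm, $|\cdot|$ for the Euclidean norm of a vector, and $e$ for the vector of ones. The set of correlation matrices is
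$$\mathcal C=\mathcal C_n=\{X\in\mathcal S_n:\ X\succeq0,\ \operatorname{diag}(X)=e\}.$$
Given $Q\in\mathcal S_n$ and $\sqrt n<r\le n$, consider
$$w(r)=\max\{\langle Q,X\rangle:\ X\in\mathcal C,\ \|X\|^2=r^2\}.\tag{1}$$
This problem is feasible, since $\|I\|=\sqrt n$ and $\|ee^\top\|=n$. By [16, Theorem 1], $w(n)$ is the maximum of $x^\top Qx$ over $\{-1,1\}^n$. The dual function and the dual value are
$$\theta_r(\alpha)=\max_{X\in\mathcal C}\ \langle Q,X\rangle-\frac\alpha2(\|X\|^2-r^2),\qquad w_{\rm dual}(r)=\inf_{\alpha\in\mathbb R}\theta_r(\alpha).\tag{2}$$
For $\alpha>0$, evaluating $\theta_r$ is the SDLS problem of projecting $Q/\alpha$ onto $\mathcal C$ [16, Theorem 2]. Since $\|I\|<r$, convex duality identifies the best SDLS bound with the relaxation of the sphere to the ball:
$$w_{\rm ball}(r)=\inf_{\alpha>0}\theta_r(\alpha)=\max\{\langle Q,X\rangle:\ X\in\mathcal C,\ \|X\|\le r\}.\tag{3}$$
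Thus $w(r)\le w_{\rm dual}(r)\le w_{\rm ball}(r)$. The duality gap is $w_{\rm dual}(r)-w(r)$.

If $X_0,X_1\in\mathcal C$ and $p\in[0,1]$ satisfy $(1-p)\|X_0\|^2+p\|X_1\|^2=r^2$, then averaging the Lagrangian at these two points gives
$$w_{\rm dual}(r)\ge(1-p)\langle Q,X_0\rangle+p\langle Q,X_1\rangle.\tag{4}$$

### 1.2 Gram vectors and the critical radius

Every $X\in\mathcal C$ can be written $X=UU^\top$, where the rows $u_i$ of $U$ are unit vectors. Then
$$\|X\|=\|U^\top U\|=\Big\|\sum_i u_iu_i^\top\Big\|.\tag{5}$$
The square of this quantity is the frame potential of Ref. [3]. We will use that $0\preceq A\preceq B$ implies $\|A\|\le\|B\|\le\operatorname{trace}B$.

Let $k$ be the largest integer with $k(k+1)/2\le n$, and set
$$\rho_n=n/\sqrt k.$$
Extreme points of $\mathcal C$ have rank at most $k$ [2,11,20]. Their trace being $n$, their norm is at least $\rho_n$. For $k\ge2$ and any real $x$, we have
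$$x^2+\frac{(n-x)^2}{k-1}=\rho_n^2+\frac{k}{k-1}\Big(x-\frac nk\Big)^2.\tag{6}$$

## 2 Radii with no duality gap

### 2.1 Small radii

**Proposition 1 (Hidden convexity)** *Problem (3) has a solution of norm at least $\min\{r,\rho_n\}$. In particular, if $r\le\rho_n$, then $w(r)=w_{\rm dual}(r)=w_{\rm ball}(r)$ for all $Q$.*

*Proof* Let $X$ solve (3), and suppose $\|X\|<\min\{r,\rho_n\}$. Then $X$ is a local, hence global, maximizer of $\langle Q,\cdot\rangle$ on $\mathcal C$. Some extreme point of $\mathcal C$ is also a maximizer. The segment joining the two contains a maximizer of norm $\min\{r,\rho_n\}$. □

### 2.2 Intermediate radii

To produce a gap, we build a face of $\mathcal C$ on which mixing a matrix of norm close to $\rho_n$ with a cut matrix, as in (4), beats every point of the sphere.

**Theorem 1 (Characterization of no-gap radii)** *Let $n\ge6$ and $\sqrt n<r\le n$. Then $w(r)=w_{\rm dual}(r)$ for all $Q\in\mathcal S_n$ if and only if $r\le\rho_n$ or $r=n$.*

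*Proof* Sufficiency is Proposition 1 together with [16, Corollary 1]. Assume $\rho_n<r<n$. Set $N=n-1$ and $d=k-1$, so that $d\ge2$ and $N\ge k(k+1)/2-1\ge d+3$. Under these two conditions there is a spherical 2-design of $N$ points [18], that is, unit vectors $y_1,\dots,y_N\in\mathbb R^d$ with
$$\sum_i y_i=0,\qquad \sum_i y_iy_i^\top=\frac Nd\,I.\tag{7}$$
Let $A_y$ be the $n\times(k+1)$ matrix with rows $(1,y_i^\top,0)$ for $i\le N$ and last row $(0,0,1)$. Let $\mathcal M$ be the compact convex set of positive semidefinite matrices of the form
$$M=\begin{pmatrix}\gamma&0&\sigma\\0&(1-\gamma)I_d&z\\ \sigma&z^\top&1\end{pmatrix}.$$
For $M\in\mathcal M$, define
$$X_y(M)=A_yMA_y^\top\in\mathcal C,\qquad \Delta(M)=\gamma-2a\sigma+a^2,\qquad\text{where } a=\sqrt{\frac{n-k}{kN}}\in\,]0,1[.$$

*Step 1: an inequality on $\mathcal M$.* From (7),
$$\|X_y(M)\|^2=N^2\gamma^2+\frac{N^2(1-\gamma)^2}{d}+2N\Big(\sigma^2+\frac{|z|^2}{d}\Big)+1.$$
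Since $M\succeq0$, we can write $\gamma=t^2$ and $\sigma=tc$, with $t\in[0,1]$, $c\in[-1,1]$ and $|z|^2\le(1-t^2)(1-c^2)$. Put $\Gamma=kN^2/d$, and note that $2N/d\le N(n-k)/d=\Gamma a^2$. Using $\sigma^2\le t^2$ and (6) with $x=1+Nt^2$, we obtain
$$\|X_y(M)\|^2-\rho_n^2\le\Gamma\big[(t+a)^2(t-a)^2+a^2(1-c^2)(1-t^2)\big],\tag{8}$$
with equality when $c=1$.

Let $M_0$ and $M_1$ correspond to $(\gamma,\sigma,z)=(a^2,a,0)$ and $(1,1,0)$. Then $\|X_y(M_0)\|=\rho_n$ and $\Delta(M_0)=0$. Also $X_y(M_1)=ee^\top$, $\Delta(M_1)=(1-a)^2$, and $n^2-\rho_n^2=\Gamma(1-a^2)^2$.

In general, $\Delta(M)=t^2-2atc+a^2$ is at least $(t-a)^2$ and at least $a^2(1-c^2)$. Hence (8) gives
$$\|X_y(M)\|^2-\rho_n^2\le\Gamma(1+2at+a^2)\,\Delta(M).$$
Suppose $\|X_y(M)\|=r$. Then $\Delta(M)>0$, so $r^2-\rho_n^2<\Gamma(1+a)^2\Delta(M)$ if $t<1$. The same strict inequality holds if $t=1$, because then $\Delta(M)\ge(1-a)^2$ and $r<n$. Therefore
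$$\min_{M\in\mathcal M,\ \|X_y(M)\|=r}\Delta(M)\ >\ p_y(1-a)^2,\qquad p_y=\frac{r^2-\|X_y(M_0)\|^2}{n^2-\|X_y(M_0)\|^2}\in\,]0,1[.\tag{9}$$

*Step 2: making $X_y(\mathcal M)$ a face.* By compactness of $\mathcal M$, (9) remains true when the unit vectors $y_i$ are slightly moved. We no longer need (7).

The polynomials of degree at most two on $\mathbb R^d$ form a space of dimension $k(k+1)/2\le N+1$. Only the multiples of $|y|^2-1$ vanish on an open subset of the unit sphere. Moving the $y_i$ one after the other, we may thus assume that only these multiples vanish at all the $y_i$. In particular, $A_y$ has full column rank.

Let $K$ be the orthogonal projector onto $\ker A_y^\top$. If $X\in\mathcal C$ and $\langle K,X\rangle=0$, then $X=A_yMA_y^\top$ for some $M\succeq0$ whose last diagonal entry is $1$. Let $M'$ be the leading block of order $k$ of $M$. The polynomial $(1,y^\top)M'(1,y^\top)^\top-1$ vanishes at all the $y_i$, so it equals $(1-\gamma)(|y|^2-1)$ for some $\gamma$. Thus $M\in\mathcal M$, and
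$$\{X\in\mathcal C:\ \langle K,X\rangle=0\}=X_y(\mathcal M).$$

*Step 3: the objective.* The function $\Delta$ is linear in $M$, since the last entry of $M$ is $1$. So there is $Q_0$ with $\langle Q_0,X_y(M)\rangle=-\Delta(M)$ on $\mathcal M$. Take $Q=Q_0-\lambda K$ with $\lambda>0$. By (4), $w_{\rm dual}(r)\ge-p_y(1-a)^2$ for all $\lambda$.

When $\lambda\to+\infty$, every cluster point of solutions of (1) has norm $r$ and lies in $X_y(\mathcal M)$. By (9), $\limsup w(r)<-p_y(1-a)^2$. There is thus a gap for large $\lambda$. □

*Example 1 (Max-cut of order 500)* For the size used in the experiment of Ref. [16], $k=31$ and $\rho_{500}\approx89.8$. There is no gap up to this radius, and none at radius $500$. Every radius in between has a gap for some real edge weights. □

## 3 Computation of the optimal value

We call *radius sequence* a sequence $(r_n)_{n\ge2}$ with $\sqrt n<r_n\le n$, such that $r_n^2$ is rational and computable in time polynomial in $n$. The input of (1) is then just a rational matrix $Q$.

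### 3.1 A face inscribed in the sphere

We construct a face of $\mathcal C$ that lies inside the ball of radius $r$ and touches the sphere only at points encoding cuts. Given $m\ge1$, take
$$n=2(2m+1)^2,\qquad\text{so that}\qquad k=4m+1,\quad n=\frac{k(k+1)}2+2m+1.$$
Let $\rho_n<r<n$, and define $\tau>0$ and $\varphi\in\,]0,\pi/4[$ by
$$\tau=\frac{\min\{1,\ r^2-\rho_n^2,\ n^2-r^2\}}{2n},\qquad \sin^2\varphi=\frac{\tau}{2m}.$$
Name the $n$ Gram vectors of $X\in\mathcal C$ as $f_i$ ($i\le k$), $f_{ij}$ ($i<j\le k$), $g$, and $h_l^\pm$ ($l\le m$), all in $\mathbb R^n$. For a parameter $c\in\,]-1/(k-1),1[$, put $\beta=\sqrt{k(1+(k-1)c)}$ and consider the relations
$$f_i+f_j=\sqrt{2+2c}\;f_{ij},\qquad \sum_if_i=\beta g,\qquad h_l^++h_l^-=2\cos\varphi\;g.\tag{10}$$
The sum of their squared residuals is $\langle K,X\rangle$ for some $K\succeq0$. They thus define the face $\mathcal F=\{X\in\mathcal C:\langle K,X\rangle=0\}$. Let $Z(X)\in\mathcal S_m$ be the Gram matrix of the vectors $z_l=(h_l^+-h_l^-)/(2\sin\varphi)$. It depends linearly on $X$.

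**Lemma 1 (Inscribed face)** *One can choose $c$, with $\beta>1/2$, so that every $X\in\mathcal F$ satisfies $Z(X)\in\mathcal C_m$ and*
$$\|X\|^2\le r^2-\frac{\tau^2}{m^2}\big(m^2-\|Z(X)\|^2\big).\tag{11}$$
*Moreover, for every $x\in\{-1,1\}^m$, some $X\in\mathcal F$ has $\|X\|=r$ and $Z(X)=xx^\top$.*

*Proof* The solutions of (10) in unit vectors are obtained as follows. Take unit vectors $f_i$ with $f_i^\top f_j=c$ for $i\ne j$, and define $f_{ij}$ and $g$ by (10). Then set $h_l^\pm=\cos\varphi\,g\pm\sin\varphi\,z_l$, where the $z_l$ are arbitrary unit vectors orthogonal to $g$.

Let $\Pi$ be the projector, of rank $k-1$, onto $\operatorname{span}\{f_i\}\cap g^\perp$. We have
$$\sum_if_if_i^\top=(1+(k-1)c)\,gg^\top+(1-c)\Pi,\qquad (2+2c)\sum_{i<j}f_{ij}f_{ij}^\top=(k-2)\sum_if_if_i^\top+\beta^2gg^\top.$$
The sum in (5) is therefore $a\,gg^\top+b\,\Pi+\frac\tau m\sum_lz_lz_l^\top$, where
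$$a=\omega(c)+2m+1-\tau,\qquad \omega(c)=\frac{(1+(k-1)c)(k+c)}{1+c},\qquad b=\frac{n-\tau-a}{k-1}\ge0.$$
Consequently
$$\|X\|^2=a^2+(k-1)b^2+\frac{2b\tau}m\sum_l|\Pi z_l|^2+\frac{\tau^2}{m^2}\|Z(X)\|^2.$$
This gives (11) with $r^2$ replaced by $R(a)=a^2+(k-1)b^2+2b\tau+\tau^2$. Choosing $z_l=x_lz$, with $z$ a unit vector in the range of $\Pi$, gives $\|X\|^2=R(a)$ and $Z(X)=xx^\top$.

It remains to achieve $R(a)=r^2$. By (6),
$$R(a)=\rho_n^2+\frac k{k-1}\Big(a-\frac nk\Big)^2+\frac{k-2}{k-1}\tau^2.$$
The choice of $\tau$ ensures $R(n/k)<r^2<(n-\tau)^2+\tau^2=R(n-\tau)$. So $R(a)=r^2$ for a unique $a\in\,]n/k,n-\tau[$. As $n/k-(2m+1)>1/2$, the required value of $\omega(c)$ lies in $]1/2,k(k+1)/2[$. It is attained, because $\omega$ increases from $0$ to $k(k+1)/2$ on $[-1/(k-1),1]$. Finally, $c>-1/4$ and $k\ge5$ give $\beta^2=k\,\omega(c)(1+c)/(k+c)>1/4$. □

In the rest of this section, $T$ denotes quantities bounded by a fixed power of $1/\tau$. Note that $n\le1/\tau$.

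**Lemma 2 (Error bound)** *Let $c$ be as in Lemma 1 and $0\le\eta\le1$. If $X\in\mathcal C$ and $\langle K,X\rangle\le\eta^2$, then $\|X-\tilde X\|\le T\sqrt\eta$ for some $\tilde X\in\mathcal F$.*

*Proof* Each residual in (10) has norm at most $\eta$, so $|f_i^\top f_j-c|\le2\eta$ for $i\ne j$. Write $[f_1,\dots,f_k]=OG^{1/2}$, where $G$ is the Gram matrix of the $f_i$ and $O^\top O=I$. Set $[\tilde f_1,\dots,\tilde f_k]=O\tilde G^{1/2}$, with $\tilde G=(1-c)I+c\,ee^\top$. The spectral norm inequality $\|G^{1/2}-\tilde G^{1/2}\|_2\le\|G-\tilde G\|_2^{1/2}$ [4, Theorem X.1.1] yields $|\tilde f_i-f_i|\le\sqrt{2k\eta}$.

Define the unit vectors $\tilde f_{ij}$ and $\tilde g$ by (10). Since $\sqrt{2+2c}>1$ and $\beta>1/2$, they are within $T\sqrt\eta$ of $f_{ij}$ and $g$.

Next, $z_l$ is orthogonal to $h_l^++h_l^-$, and $4\sin^2\varphi\,|z_l|^2=4-|h_l^++h_l^-|^2$. Hence $|z_l^\top\tilde g|\le T\sqrt\eta$ and $\big||z_l|^2-1\big|\le T\eta$. There is thus a unit vector $\tilde z_l\perp\tilde g$ within $T\sqrt\eta$ of $z_l$. Setting $\tilde h_l^\pm=\cos\varphi\,\tilde g\pm\sin\varphi\,\tilde z_l$ completes the Gram vectors of $\tilde X$. □

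### 3.2 The complexity threshold

**Theorem 2 (Complexity threshold)** *Let $(r_n)$ be a radius sequence.*

(i) *If $r_n\le\rho_n$ for all $n$, then $w(r_n)$ can be computed within $\varepsilon$ in time polynomial in the size of $Q$ and in $\log(1/\varepsilon)$.*

(ii) *If $r_n>\rho_n$ for all large $n$, then computing $w(r_n)$ within $1/8$ is NP-hard.*

*Proof* For (i), Proposition 1 reduces (1) to the convex problem (3). Within the affine space $\operatorname{diag}(X)=e$, its feasible set is bounded and contains the ball of center $I$ and radius $\min\{1,(r_n^2-n)^{1/2}\}$. The ellipsoid method applies [12].

For (ii), let $-B$ be the adjacency matrix of a graph on $m$ vertices, with $m$ large. Computing the integer $\mu=\max\{x^\top Bx:x\in\{-1,1\}^m\}$ is the unweighted max-cut problem, which is NP-hard [9]. Take $n=2(2m+1)^2$ and $r=r_n$. If $r=n$, it suffices to pad $B$ with zeros. Otherwise use Sect. 3.1, and define $Q$ by
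$$\langle Q,X\rangle=\langle B,Z(X)\rangle-\lambda\langle K,X\rangle.$$
Lemma 1 gives $w(r)\ge\mu$. A solution $X$ of (1) therefore has $\langle K,X\rangle\le T/\lambda$. For $\lambda\ge T$, Lemma 2 provides $\tilde X\in\mathcal F$ with $\|X-\tilde X\|\le T\lambda^{-1/4}$. By (11), the matrix $\tilde Z=Z(\tilde X)$ satisfies
$$\sum_{l,l'}(1-\tilde Z_{ll'}^2)\le\frac{m^2}{\tau^2}\big(r^2-\|\tilde X\|^2\big)\le T\lambda^{-1/4}.$$
Let $x_l\in\{-1,1\}$ be the sign of $\tilde Z_{1l}$. Then $|\tilde z_l-x_l\tilde z_1|^2=2(1-|\tilde Z_{1l}|)\le T\lambda^{-1/4}$, and so
$$\mu\le w(r)\le\langle B,Z(X)\rangle\le x^\top Bx+T\lambda^{-1/8}\le\mu+T\lambda^{-1/8}.$$
Taking for $\lambda$ a large fixed power of $1/\tau$ makes the last error at most $1/8$, and $\lambda$ has polynomial bit size.

The numbers $a$ and $c$ of Lemma 1 are roots of explicit quadratic equations. We can thus round the entries of $Q$ to rationals within $1/(8n^2)$ in polynomial time, which changes $w(r)$ by at most $1/8$. An approximation of the new value within $1/8$ determines $\mu$. □

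*Remark 1 (Semidefinite representations)* For $n$ and $r$ as in Sect. 3.1, Lemma 1 shows that the convex hull of the feasible set of (1) has a face projecting onto the cut polytope of order $m$. That polytope has no semidefinite lift of polynomial size [15], so neither does this convex hull. No complexity assumption is needed here. □

## 4 Size of the gap

Adding a multiple of $I$ to $Q$ does not change the gaps. We therefore measure $Q$ by its spread $\delta(Q)=\lambda_{\max}(Q)-\lambda_{\min}(Q)$. We denote by $Y^{\circ3}$ the entrywise cube of $Y$; it lies in $\mathcal C$ whenever $Y$ does.

### 4.1 An upper estimate

The next proof averages a second-order optimality condition over random directions, a technique from the study of low-rank SDP methods [1,17].

**Lemma 3 (Reaching the sphere)** *Suppose $\kappa=r^2/n^2<1/2$. For every $X\in\mathcal C$ with $\|X\|\le r$,*
$$w(r)\ge\langle Q,X\rangle-\frac{\delta(Q)\,(r^2-\|X\|^2)}{2n(1-\kappa)(1-2\kappa)}.$$

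*Proof* Fix $\beta>\delta(Q)/(2n(1-\kappa)(1-2\kappa))$. Let $Y$ maximize $\Phi=\langle Q,\cdot\rangle+\beta\|\cdot\|^2$ over the feasible set of (3). It suffices to show that $\|Y\|=r$, since $\Phi(Y)\ge\Phi(X)$ then gives $w(r)\ge\langle Q,X\rangle-\beta(r^2-\|X\|^2)$.

Suppose $\|Y\|<r$, and let $u_i$ be Gram vectors of $Y$. For a symmetric matrix $G$, put $g_{ij}=u_i^\top Gu_j$ and
$$Y_{ij}(t)=\frac{Y_{ij}+tg_{ij}}{\sqrt{(1+tg_{ii})(1+tg_{jj})}}.$$
For small $|t|$, $Y(t)$ is feasible in (3). So the coefficient of $t^2$ in $\Phi(Y(t))$ is non-positive, for every $G$.

Take $G=(W+W^\top)/\sqrt2$, where $W$ has independent standard Gaussian entries. With $y=Y_{ij}$,
$$\mathbb E g_{ii}^2=2,\qquad \mathbb E g_{ii}g_{jj}=2y^2,\qquad \mathbb E g_{ii}g_{ij}=2y,\qquad \mathbb E g_{ij}^2=1+y^2.$$
We have $Y_{ij}(t)=y+y_1t+y_2t^2+O(t^3)$, where
$$y_1=g_{ij}-\tfrac y2(g_{ii}+g_{jj}),\qquad y_2=-\tfrac12g_{ij}(g_{ii}+g_{jj})+y\big(\tfrac38g_{ii}^2+\tfrac38g_{jj}^2+\tfrac14g_{ii}g_{jj}\big).$$
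Thus $\mathbb E y_1^2=(1-y^2)^2$ and $\mathbb E y_2=-(y-y^3)/2$. The expected coefficient of $t^2$ in $\Phi(Y(t))$ is
$$-\frac12\langle Q,Y-Y^{\circ3}\rangle+\beta\sum_{i,j}(1-Y_{ij}^2)(1-2Y_{ij}^2).$$
The first term is at least $-n\,\delta(Q)/2$. The function $s\mapsto(1-s)(1-2s)$ is convex, and decreasing on $[0,1/2]$. By Jensen's inequality, the sum is at least $n^2(1-\kappa)(1-2\kappa)$. The expectation is therefore positive, a contradiction. □

Applying Lemma 3 to the solution given by Proposition 1 yields an estimate that vanishes at the critical radius.

**Corollary 1 (Accuracy of the SDLS bound)** *If $\rho_n\le r<n/\sqrt2$ and $\kappa=r^2/n^2$, then*
$$w_{\rm dual}(r)-w(r)\le w_{\rm ball}(r)-w(r)\le\frac{\delta(Q)\,(r^2-\rho_n^2)}{2n(1-\kappa)(1-2\kappa)}.$$

### 4.2 An extremal subspace

Both matching lower bounds rest on the following construction. It gives a subspace near which some correlation matrix has norm $O(\rho_n)$, while a larger norm can only be reached at the rate of Lemma 3.

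**Lemma 4 (Extremal subspace)** *For every $\varepsilon\in\,]0,1[$ there are constants $C,\kappa_0>0$ such that, for all large $n$, one can compute in polynomial time a rational orthogonal projector $P\in\mathcal S_n$ with $Pe=0$ and the following properties.*

(i) *Some $X_0\in\mathcal C$ satisfies $\|X_0\|^2\le Cn^{3/2}$ and $\langle I-P,X_0\rangle\le C\sqrt n$.*

(ii) *If a matrix $V$ with rows $v_1,\dots,v_n$ satisfies $PV=V$ and $\|VV^\top\|\le\kappa_0n$, then*
$$\sum_{i=1}^n(|v_i|-1)^2\ge(1-\varepsilon)\frac{\|VV^\top\|^2}{2n}.$$

*Proof* Fix a small rational $\eta\in\,]0,1/4[$, depending only on $\varepsilon$, and a perfect square $q\ge4/\eta$. Put $\lambda=\eta/q^2$ and $\kappa_0=\lambda^2/2$.

*Construction.* For a prime $\ell>q$, let $\Omega=(\mathbb Z/\ell\mathbb Z)^2$ and $D=\ell^2$. The Margulis–Gabber–Galil multigraph on $\Omega$ is 8-regular, and its non-trivial eigenvalues have modulus at most $5\sqrt2$ [13, Sect. 8]. Take a power of it, of degree $h$ independent of $\ell$, whose averaging operator $H$ has norm at most $\lambda$ on functions of mean zero.

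Draw $x,y\in\Omega$ uniformly and independently. For $a=1,\dots,q$, set $i_a=x+ay$, and draw independently a uniform neighbor $j_a$ of $i_a$ and a uniform sign $s_a$. For $a\ne b$, the pair $(i_a,i_b)$ is uniform on $\Omega^2$, and hence so are $(j_a,i_b)$ and $(j_a,j_b)$. Each of the $(2h)^qD^2$ outcomes defines a row
$$q^{-1/2}\sum_{a=1}^q s_a\,e_{j_a}^\top,$$
where $(e_j)_{j\in\Omega}$ is the standard basis of $\mathbb R^D$.

Choose the largest prime $\ell$ with $(2h)^qD^2\le\eta n$. By Bertrand's postulate, $D=\Theta(\sqrt n)$. Form an $n\times D$ matrix $A$ from three groups of rows:

- $n_1$ rows listing all outcomes equally often, with $(1-2\eta)n\le n_1\le(1-\eta)n$;
- $n_2\ge\eta n/2$ rows listing all the $\pm e_j^\top$ equally often;
- fewer than $2D$ zero rows.

Averaging over signs gives $A^\top e=0$ and $A^\top A=\frac{n_1+n_2}{D}I$. We take $P=\frac D{n_1+n_2}AA^\top$.

*Property (i).* An outcome with distinct $j_a$ gives a unit row. So only $O(n/D+D)=O(\sqrt n)$ rows are not unit vectors, and their lengths are at most $\sqrt q$. Replace them by unit vectors to get a matrix $U$ with $\|U-A\|^2=O(\sqrt n)$. Then $X_0=UU^\top$ satisfies $\langle I-P,X_0\rangle\le\|U-A\|^2$ and $\|X_0\|\le2\|AA^\top\|+2\|U-A\|^2=O(n^{3/4})$.

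*Property (ii).* Write $V=AF$, where $F$ has rows $f_j$. With $\mathbb E_j$ denoting the average over $\Omega$, set
$$\nu=\|\mathbb E_jf_jf_j^\top\|,\qquad \xi^2=\frac1n\sum_i(|v_i|-1)^2.$$
Since $\|VV^\top\|=(n_1+n_2)\nu$, we have $\nu\le\lambda^2$, and it suffices to prove $\xi^2\ge(1-\varepsilon)\nu^2/2$. We may thus assume $\xi\le\nu\le\eta^3$. Let $v=q^{-1/2}\sum_as_af_{j_a}$. The first two groups of rows give
$$\mathbb E(|v|-1)^2\le\xi_1^2:=\frac{\xi^2}{1-2\eta},\qquad \mathbb E_j(|f_j|-1)^2\le\frac{2\xi^2}\eta.$$

Put $g_j=f_j/\max\{1,|f_j|\}$, $S=\mathbb E_jg_jg_j^\top$ and $\mu=\|S\|\le\nu$. From
$$f_jf_j^\top\preceq(1+\eta)g_jg_j^\top+(1+1/\eta)(f_j-g_j)(f_j-g_j)^\top$$
we get
$$\nu\le(1+\eta)\mu+4\xi^2/\eta^2\le(1+\eta)\mu+4\eta\xi.\tag{12}$$

For $a\ne b$, let $m_{ab}=g_{j_a}^\top g_{j_b}$. Then $|m_{ab}|\le1$ and $\mathbb E m_{ab}^2=\mu^2$. Let $\chi$ be the indicator of the event $\sum_{a<b}|m_{ab}|\le2$, and define
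$$\zeta=\frac{2\chi}q\sum_{a<b}s_as_bm_{ab},\qquad \sigma^2=\mathbb E\zeta^2=\frac4{q^2}\sum_{a<b}\mathbb E[\chi m_{ab}^2].$$
Note that $|\zeta|\le\eta$ and $m_{ab}\,f_{j_a}^\top f_{j_b}\ge m_{ab}^2$. Averaging over signs, and then using $|v|^2-1=2(|v|-1)+(|v|-1)^2$, we find
$$\sigma^2\le\mathbb E[(|v|^2-1)\zeta]\le2\xi_1\sigma+\eta\xi_1^2,\qquad\text{hence}\qquad\sigma\le(2+\eta)\xi_1.\tag{13}$$

We now bound $\sigma$ from below. Fix $a<b$. When $\chi=0$, the sum of the $|m_{cd}|$ over the pairs other than $\{a,b\}$ exceeds $1$. So
$$\mathbb E[(1-\chi)m_{ab}^2]\le\sum_{\{c,d\}\ne\{a,b\}}\mathbb E\big[m_{ab}^2|m_{cd}|\big].$$
In each term we may assume $d\notin\{a,b\}$. The function $\psi_j(l)=|g_j^\top g_l|$ on $\Omega$ has mean $\bar\psi_j\le(g_j^\top Sg_j)^{1/2}\le\sqrt\mu\le\lambda$. Averaging over the choice of $j_d$ alone leaves $m_{ab}$ unchanged, and replaces $|m_{cd}|$ by $\bar\psi_{j_c}+E$, where
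$$E=\big(H(\psi_{j_c}-\bar\psi_{j_c})\big)(i_d).$$
Since $(j_c,i_d)$ is uniform, $\mathbb E E^2\le\lambda^2\mu^2$. As $\mathbb E m_{ab}^4\le\mu^2$, the Cauchy–Schwarz inequality gives $\mathbb E[m_{ab}^2|m_{cd}|]\le2\lambda\mu^2$. There are fewer than $q^2/2$ pairs, so $\mathbb E[\chi m_{ab}^2]\ge(1-\eta)\mu^2$. Thus
$$\sigma^2\ge2(1-1/q)(1-\eta)\mu^2\ge2(1-\eta)^2\mu^2.\tag{14}$$
Together, (12)–(14) give $\nu\le(\sqrt2+O(\eta))\,\xi$ with an absolute implied constant. This proves (ii) for $\eta$ small enough. □

We will apply (ii) to $V=PU$, where $X=UU^\top\in\mathcal C$. Since $U^\top U=V^\top V+(U-V)^\top(U-V)$, we have
$$\|X\|-\langle I-P,X\rangle\le\|VV^\top\|\le\|X\|.\tag{15}$$
From now on, $r=r_n$ satisfies
$$r_n/\rho_n\to+\infty\qquad\text{and}\qquad r_n/n\to0.\tag{16}$$
In particular, $\sqrt n=o(r^2/n)$ and $r^2/n=o(r)$.

### 4.3 The largest duality gap

In the worst case, the negative multipliers do not improve the leading term of the SDLS error.

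**Theorem 3 (Largest duality gap)** *Under (16), the suprema of $w_{\rm dual}(r)-w(r)$ and of $w_{\rm ball}(r)-w(r)$, over all $Q\in\mathcal S_n$ with $\delta(Q)\le1$, both equal $(1+o(1))\,r^2/(2n)$.*

*Proof* The upper bounds follow from Corollary 1. For the lower bound, fix $\varepsilon\in\,]0,1[$ and take $P$ and $X_0$ from Lemma 4. Put $J=ee^\top/n$ and
$$Q=-(I-P-J)-\varepsilon J.$$
Since $PJ=0$, the eigenvalues of $Q$ lie in $[-1,0]$. Apply (4) to $X_0$ and $X_1=ee^\top$. The weight $p$ is at most $r^2/n^2$, so
$$w_{\rm dual}(r)\ge-C\sqrt n-\varepsilon r^2/n=-(\varepsilon+o(1))\,r^2/n.$$

Let $X=UU^\top$ solve (1). We show that $\langle Q,X\rangle\le-(1-\varepsilon-o(1))\,r^2/(2n)$, and may assume $\langle Q,X\rangle\ge-r^2/n$. If $\bar u$ is the mean of the rows $u_i$ of $U$, then
$$n|\bar u|^2=\langle J,X\rangle\le\langle I-P,X\rangle\le\frac{r^2}{\varepsilon n}=o(r).$$
By (15) and Lemma 4, the rows of $V=PU$ satisfy
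$$\sum_i(|v_i|-1)^2\ge(1-\varepsilon-o(1))\frac{r^2}{2n}.$$
On the other hand, the vectors $u_i-\bar u$ have almost unit length:
$$\sum_i(|u_i-\bar u|-1)^2\le\sum_i(|\bar u|^2-2u_i^\top\bar u)^2\le4\sum_i(u_i^\top\bar u)^2\le4r|\bar u|^2=o(r^2/n).$$
The triangle inequality now gives
$$-\langle Q,X\rangle\ge\langle I-P-J,X\rangle=\sum_i|u_i-\bar u-v_i|^2\ge(1-\varepsilon-o(1))\frac{r^2}{2n}.$$
The duality gap is thus at least $(1-3\varepsilon-o(1))\,r^2/(2n)$, and $\varepsilon$ is arbitrary. □

### 4.4 Optimality of the SDLS bound

We use the hardness theorem of Briët, Regev and Saket [7], in the form given by Bhattiprolu et al. For every $\gamma>0$, given a rational orthogonal projector $R\in\mathcal S_N$, it is NP-hard to distinguish between two cases:

- (yes) $Rx=x$ for some $x\in\{-1,1\}^N$;
- (no) $x^\top Rx\le(2/\pi+\gamma)N$ for all $x\in\{-1,1\}^N$.

This is [5, Theorem 3.1] for the $2\to1$ norm, read by duality; the matrix constructed there is a projector.

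**Theorem 4 (Optimality among polynomial-time bounds)** *Let $(r_n)$ be a radius sequence satisfying (16), and let $c<1/2$. Unless P = NP, no polynomial-time algorithm computes, for all large $n$ and all rational $Q\in\mathcal S_n$, a number $u(Q)$ with*
$$w(r_n)\le u(Q)\le w(r_n)+c\,\delta(Q)\,\frac{r_n^2}{n}.$$

*Proof* Fix a rational $\varepsilon\in\,]0,1[$ and put $\gamma=\varepsilon^4/34$. Let $R$ be an instance of the above problem, with $N$ large. Set
$$n=N^2,\qquad r=r_n,\qquad t=\lfloor(1-\varepsilon)r/N\rfloor,\qquad n_1=Nt=(1-\varepsilon-o(1))\,r.$$
Let $R'=R\otimes(ee^\top/t)$, a projector of order $n_1$. It satisfies (yes) if $R$ does. It satisfies (no) if $R$ does, by convexity: indeed $x^\top R'x=t\,\bar x^\top R\bar x$, where $\bar x\in[-1,1]^N$ collects the block means of $x$. Take $P$ from Lemma 4 at order $n-n_1\sim n$, and set
$$Q=-\begin{pmatrix}I-R'&0\\0&I-P\end{pmatrix},\qquad\text{so that}\quad\delta(Q)\le1.$$

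*The case (yes).* Let $R'x=x$ with $x\in\{-1,1\}^{n_1}$. Let $X$ be block diagonal, with blocks $xx^\top$ and $X_0$. Then $\langle Q,X\rangle\ge-C\sqrt n$ and $\|X\|^2=((1-\varepsilon)^2+o(1))\,r^2$. Lemma 3 gives
$$w(r)\ge-(\varepsilon+o(1))\frac{r^2}n.\tag{17}$$

*The case (no).* We claim that
$$w(r)\le-\big((1-\varepsilon)^3-o(1)\big)\frac{r^2}{2n}.\tag{18}$$
Let $X$ solve (1), with diagonal blocks $Y\in\mathcal C_{n_1}$ and $X'\in\mathcal C_{n-n_1}$. We may assume $\langle Q,X\rangle\ge-r^2/n$. Then $\langle I-R',Y\rangle\le\gamma n_1$ for large $n$, and $\langle I-P,X'\rangle=o(r)$.

We first show that $Y$ has small norm, by keeping one more term in Nesterov's analysis [19] of hyperplane rounding [10]. The matrix $\frac2\pi\arcsin Y$, taken entrywise, is an average of cut matrices, and $\arcsin Y\succeq Y+Y^{\circ3}/6$. So (no) implies
$$(1-\gamma)n_1+\tfrac16\langle R',Y^{\circ3}\rangle\le(1+\pi\gamma/2)\,n_1,$$
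and thus $\langle R',Y^{\circ3}\rangle\le16\gamma n_1$. Besides,
$$Y\preceq2R'YR'+2(I-R')Y(I-R')\preceq2n_1R'+2\gamma n_1I.$$
Hence $\sum_{i,j}Y_{ij}^4=\langle Y,Y^{\circ3}\rangle\le34\gamma n_1^2$. By the Cauchy–Schwarz inequality, $\|Y\|^4\le34\gamma n_1^4$, so $\|Y\|\le\varepsilon r$.

By (5), $r\le\|Y\|+\|X'\|$, so that $(1-\varepsilon)r\le\|X'\|\le r$. Write $X'=UU^\top$ and $V=PU$. Then
$$-\langle Q,X\rangle\ge\|U-V\|^2\ge\sum_i(|v_i|-1)^2,$$
and (18) follows from (15) and Lemma 4.

Choose $\varepsilon$ with $(1-\varepsilon)^3/2-\varepsilon>c$. By (17) and (18), the number $u(Q)$ would distinguish (yes) from (no). □

## 5 Conclusion

The two features of the spherical constraint of Ref. [16] react differently to a change of radius. For $n\ge6$, strong duality for all objectives is lost as soon as the radius drops below $n$, and returns exactly at $\rho_n$. NP-hardness persists for every radius sequence above $\rho_n$. When $\rho_n\ll r\ll n$, the quantity $\delta(Q)\,r^2/(2n)$ is asymptotically the largest duality gap and the worst error of the SDLS bound. Unless P = NP, it is also the best error that a polynomial-time upper bound can guarantee.

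We have not determined the sharp constants when $r$ is a fixed multiple of $\rho_n$ or of $n$. In particular, we do not know whether the estimate of Corollary 1 is asymptotically attained in the first of these two ranges.
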